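# EXACT BAYES STRATEGIES FOR THE BERNOULLI TWO-ARMED BANDIT IN SUBQUARTIC TIME

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two Bernoulli experiments $E_1$ and $E_2$ have unknown success probabilities $\alpha$ and $\beta$. There are $N$ trials, and before each of them one of the experiments is selected in the light of the earlier results. If $S$ is the total number of successes, the risk of a strategy $\Delta$ is

$$R(\alpha,\beta,\Delta)=N\max(\alpha,\beta)-E(S\mid\alpha,\beta,\Delta).$$

We record the results in a vector $x=(x_1,x_2,x_3,x_4)$ of nonnegative integers: the successes and failures with $E_1$, followed by those with $E_2$. We write $|x|$ for the sum of the coordinates and $e_1,\dots,e_4$ for the unit vectors, and call $x$ a state if $|x|\le N-1$. It suffices to consider strategies given by a probability $\delta(x)$ of selecting $E_1$ in each state. Two strategies are versions of each other if they reach every state with the same probability for all $(\alpha,\beta)$.

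For a prior distribution $\mu$ on the closed unit square, put

$$L_x=\alpha^{x_1}(1-\alpha)^{x_2}\beta^{x_3}(1-\beta)^{x_4},\qquad Z(x)=\int L_x\,d\mu,\qquad G(x)=\int(\alpha-\beta)L_x\,d\mu .$$

Let $\gamma(x)=G(x)$ for $|x|=N-1$, and for $|x|\le N-2$ let

$$\gamma(x)=\gamma^+(x+e_1)+\gamma^+(x+e_2)-\gamma^-(x+e_3)-\gamma^-(x+e_4),\tag{1.1}$$

where $t^{\pm}=\max(0,\pm t)$. Fabius and van Zwet ([4], Theorem 2), extending Feldman [5], proved that $\Delta$ is Bayes against $\mu$ if and only if it has a version with $\delta=1$ where $\gamma>0$ and $\delta=0$ where $\gamma<0$. By their Theorem 3 the Bayes risk equals

$$N\int(\alpha-\beta)^+d\mu-\sum_{s+f\le N-1}\binom{s+f}{s}\gamma^+(0,0,s,f).\tag{1.2}$$

Their monotonicity argument, recalled in Section 2, shows that $\gamma(i,j,s-i,f-j)$ is nondecreasing in $i$. For given $(s,f,j)$ its sign is therefore described by two thresholds: the number of $i$ for which it is negative, and the number for which it is nonpositive. These $\binom{N+2}{3}$ pairs form the *switching table*, from which all Bayes strategies can be read off. The recurrence (1.1), however, passes through all $\binom{N+3}{4}\sim N^4/24$ states. We ask whether this is necessary.

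By *solving the Bayes problem* we mean computing exactly the switching table and the sum in (1.2) from the moments $\mu_{kl}=\int\alpha^k\beta^l\,d\mu$, $k+l\le N$. We count arithmetic operations and comparisons of real numbers, and take roots of unity as available constants. The length of the numbers is discussed at the end of Section 3. Throughout, $\omega\in(2,3]$ is a number such that two $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. By Le Gall [11] we may take $\omega=2.373$.

The state of exact computation is surveyed by Jacko [9]. Implementations have become very efficient, but they use backward induction over the states, at a cost of order $N^4$. We know of no earlier exact method of smaller order, even for independent uniform priors. Diffusion methods such as [14] give approximations. For independent arms Berry [3] obtained a recurrence of the form (1.1) and proved that one should stay on a winner. This rule was extended to negatively correlated arms in [10] and [13]. The closest algorithmic work is that of Ahmad et al. [1]. They price American options in $O(N\log^2N)$ operations instead of order $N^2$, by using Fourier transforms away from a single slowly moving free boundary in one space dimension.

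In Section 2 we show that, for every prior, the Bayes problem can be solved in

$$O\big(N^{(14+2\omega)/5}\log^2N\big)$$

operations, and hence in $O(N^{15/4})$. The bound of $9/4$ for the matrix multiplication exponent announced in the preprint [12] would give $O(N^{3.7+\varepsilon})$ for every $\varepsilon>0$. For an arbitrary prior we have no regular free boundary to work with. Instead we use the monotonicity to show that large groups of states undergo the same linear computation, which can then be done by fast matrix multiplication.

In Section 3 we give a second algorithm, which carries the idea of [1] to four dimensions and needs no fast matrix multiplication. It takes $O(N^3\log^2N)$ operations if $\alpha$ and $\beta$ are independent or, more generally, nonpositively correlated under every posterior. Up to the logarithms this is the time needed to write down the switching table. For priors with a density bounded away from zero and infinity it takes $O(N^{7/2}\log^{1/2}N)$ operations.

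In Section 4 we show that the risk function of any admissible strategy, given in threshold form, can be computed within the bound of Section 2.

**2. Bayes strategies against arbitrary priors.** We first dispose of the last trial. We have $G(k,0,l,0)=\mu_{k+1,l}-\mu_{k,l+1}$ and

$$G(x)=G(x+e_1)+G(x+e_2)=G(x+e_3)+G(x+e_4).$$

Thus $G(x+e_4)=G(x)-G(x+e_3)$ yields $G$ at all states with $x_2=0$. The relation $G(x+e_2)=G(x+e_3)+G(x+e_4)-G(x+e_1)$ then yields $G$ on the level $|x|=N-1$, by induction on $x_2$. This takes $O(N^3)$ operations.

Next we group the states by their total numbers $s$ of successes and $f$ of failures. A pair $v=(s,f)$ of nonnegative integers with $s+f\le N-1$ is called a *node*. It carries an array $u_v(i,j)$, $i,j\ge0$. If $s+f=N-1$, we put

$$u_v(i,j)=G(i',j',s-i',f-j'),\qquad i'=\min(i,s),\quad j'=\min(j,f).$$

Define the shifts $Uu(i,j)=u(i+1,j)$ and $Wu(i,j)=u(i,j+1)$. From each node $v=(s,f)$ we draw *arrows* to $(s-1,f)$ and $(s,f-1)$, which carry the arrays

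$$Uu_v^+-u_v^-\qquad\text{and}\qquad Wu_v^+-u_v^-\tag{2.1}$$

respectively. Arrows to points with a negative coordinate are allowed but have no effect. For $s+f\le N-2$ we let $u_v$ be the sum of the arrays on the two arrows entering $v$. Comparison with (1.1) shows that

$$u_{s,f}(i,j)=\gamma(i,j,s-i,f-j)\qquad\text{for } i\le s,\ j\le f.$$

All arrays are constant in $i$ for $i\ge N$ and in $j$ for $j\ge N$, so we store them on $[0,N]^2$ only. Moreover,

$$u_v(i,j)\ \text{is nondecreasing in } i \text{ and nonincreasing in } j.\tag{2.2}$$

For $s+f=N-1$ this follows from

$$G(x+e_1)-G(x+e_3)=G(x+e_4)-G(x+e_2)=\int(\alpha-\beta)^2L_x\,d\mu\ge0 .$$

It passes to the other nodes because $t^+$ and $-t^-$ are nondecreasing in $t$. This is the argument of [4], Theorem 5.

THEOREM 1. *For every prior $\mu$ the Bayes problem can be solved in $O(N^{(14+2\omega)/5}\log^2N)$ operations. The implied constant does not depend on $\mu$.*

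PROOF. We may assume $N\ge1024$. Let $r$ be the power of 2 with $N^{2/5}\le r<2N^{2/5}$, and let $\ell=\lceil N/r\rceil$. Then

$$r\le\ell,\qquad \ell^2=O(r^3).\tag{2.3}$$

(a) *Blocks.* Divide the $(s,f)$-plane into blocks $B=[s_0,s_0+r)\times[f_0,f_0+r)$, with $s_0$ and $f_0$ multiples of $r$. We treat them in order of decreasing $s_0+f_0$. Given the arrays on the arrows entering $B$, we must find those on the arrows leaving $B$, as well as the thresholds and the values $u_v(0,0)$ for $v\in B$.

The blocks that meet the line $s+f=N-1$ contain $O(Nr)$ nodes. We treat them directly, at a total cost $O(N^3r)$. Let $B$ be one of the $O(N^2/r^2)$ remaining blocks of nodes. For a single point $(i,j)$, all values $u_v(i,j)$, $v\in B$, can be found directly in $O(r^4)$ operations, since only points within distance $r$ of $(i,j)$ in each coordinate are involved. In particular this gives the $u_v(0,0)$.

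(b) *Tiles.* Cover $[0,N]^2$ by the tiles $T=[a\ell,(a+1)\ell)\times[b\ell,(b+1)\ell)$, $0\le a,b\le r$, and put

$$T^*=[a\ell,(a+2)\ell)\times[b\ell,(b+2)\ell).$$

Call a node $v$ *mixed* on $T$ if $\operatorname{sgn}u_v\in\{-1,0,1\}$ is not constant on $T^*$. By (2.2) this happens exactly when the signs at the corners $(a\ell,(b+2)\ell-1)$ and $((a+2)\ell-1,b\ell)$ differ. By (a) we can therefore find the mixed nodes of $B$, and the signs of the others, in $O(r^4)$ operations per tile.

Consider a chain of tiles with indices $(a,b),(a+2,b-2),\dots$. By (2.2), every value of $u_v$ on one $T^*$ is at most every value on the next. The sign can increase only twice, so $v$ is mixed on at most two tiles of the chain. There are at most $2(2r+1)$ maximal chains. If $q_T$ is the number of nodes of $B$ that are mixed on $T$, it follows that $\sum_Tq_T\le12r^3$, and so

$$\sum_T(1+q_T/r)=O(r^2).\tag{2.4}$$

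(c) *Linearization on a tile.* Fix $T$. Restrict all arrays to $T^*$, and let $U$ and $W$ insert zeros where the shift leads outside $T^*$. These operators still commute. At the mixed nodes of $B$ we keep the rule (2.1). At an unmixed node we replace the two arrays (2.1) by $Uu_v$ and $Wu_v$ if its sign is $0$ or $1$, and by $u_v$ and $u_v$ if its sign is $-1$.

By downward induction on $s+f$, the modified computation gives the true value of $u_{s,f}(i,j)$ at all points of $T^*$ with

$$i<(a+2)\ell-(s_0+r-1-s),\qquad j<(b+2)\ell-(f_0+r-1-f).$$

Indeed, at such points the prescribed sign is the true one, and passing to an outgoing arrow loses only one more value of $i$ or of $j$, according to its direction. As $r\le\ell$, all arrays on the nodes of $B$ and on the arrows leaving $B$ are correct on $T$. It suffices therefore to carry out the modified computation.

Cut $B$ into strips of consecutive values of $s$, closing a strip as soon as it contains at least $r$ mixed nodes. There are at most $1+q_T/r$ strips, and each has at most $2r$ mixed nodes. We treat them in order of decreasing $s$. We shall show that, from the arrays entering a strip, the arrays leaving it and the arrays at its mixed nodes can be found in

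$$O(r^{\omega+2}\log^2r)\tag{2.5}$$

operations.

For a rectangle $P\subset B$, let $\mathscr A(P)$ consist of the arrows that enter $P$, leave $P$, or have a mixed node of $P$ as an endpoint. Call an arrow a *source* if it enters $P$ or leaves a mixed node of $P$. For $A,A'\in\mathscr A(P)$ consider the directed paths with first arrow $A$ and last arrow $A'$ whose intermediate nodes are all unmixed nodes of $P$. The weight of such a path is the product of the factors $U$, $W$ or $1$ applied at these nodes. Let $H_P(A,A')$ be the sum of the weights, so that $H_P(A,A)=1$.

If the sides of $P$ are at most $t$ and $P$ has $q$ mixed nodes, then $H_P$ is a matrix of order at most $4(t+q)$. Its entries are polynomials of degree at most $t$ in each of $U$ and $W$. Write $z_A$ for the array on $A$. Repeated substitution of the linear rules gives

$$z_{A'}=\sum_{A\ \text{a source}}H_P(A,A')\,z_A,\qquad A'\in\mathscr A(P).\tag{2.6}$$

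(d) *Computing $H_P$ for a strip.* We use nested dissection, as in [7]. Let a rectangle $P$ be cut into rectangles $P'$ and $P''$, named so that all arrows between them go from $P'$ to $P''$. A path crosses the cut at most once. Hence, for $A,A'\in\mathscr A(P)$,

$$H_P(A,A')=\sum_CH_{P'}(A,C)H_{P''}(C,A')\qquad\text{if }A\in\mathscr A(P'),\ A'\in\mathscr A(P''),$$

where $C$ runs over the arrows crossing the cut. Every other entry of $H_P$ is zero or an entry of $H_{P'}$ or $H_{P''}$. So $H_P$ costs one product of polynomial matrices. By Fourier evaluation and interpolation at $O(t^2)$ points, this takes $O((t+q)^\omega t^2\log r)$ operations.

Now halve $B$ repeatedly, alternating the direction, and intersect the pieces with the strip. At each of the $O(\log r)$ stages there are $O(r^2/t^2)$ pieces with sides at most $t$, for some $t\le r$. Their numbers $q$ of mixed nodes add up to at most $2r$. Since $\omega>2$,

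$$\sum(t+q)^\omega t^2=O\big(r^2\,[\,(r/t)^2t^\omega+(2r)^\omega\,]\big)=O(r^{\omega+2}).$$

The matrix of the strip is therefore obtained within the bound (2.5).

(e) *Applying $H_P$.* We claim that a submatrix with at most $d=O(r)$ rows and columns can be applied to a vector of arrays on $T^*$ in

$$O(r^3d^{\omega-1}\log r)\tag{2.7}$$

operations. By (2.3), $T^*$ is covered by $O(r)$ squares of side $r$. The result on each square depends only on the data in a square of side $2r$, and is part of a sum of cyclic convolutions of size $2r\times2r$. The Fourier transforms of the polynomials and the data, and the inverse transforms, cost $O((d^2+dr)r^2\log r)$.

For each of the $4r^2$ frequencies, *the same* numerical matrix of order $d$ acts on the data from all $O(r)$ squares. This amounts to $O(r/d)$ products of $d\times d$ matrices, at a cost $O(rd^{\omega-1})$. The claim follows.

The arrays leaving the mixed nodes are not known in advance, and we find them by the halving scheme used for on-line multiplication [6]. List the mixed nodes of the strip in order of decreasing $s+f$. In (2.6), an arrow entering a mixed node depends only on the arrows entering the strip and on those leaving earlier nodes of the list. We first compute the contributions of the arrows entering the strip. We then settle the list recursively:

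1. settle its first half;
2. add the contributions of the arrows leaving the first half to the arrows entering the second half;
3. settle its second half.

A single node is settled by adding its two incoming arrays, which are by then complete, and applying (2.1). This costs $O(\ell^2)=O(r^3)$. For each power of two $d=O(r)$ there are $O(r/d)$ lists of length about $d$. By (2.7) the total cost is

$$O\Big(r^4+\sum_d\frac rd\,r^3d^{\omega-1}\log r\Big)=O(r^{\omega+2}\log r).$$

One more application of (2.6) gives the arrays leaving the strip. This proves (2.5).

(f) *The total.* By (2.4) and (2.5) a block costs $O(r^{\omega+4}\log^2r)$, which also covers the work in (a) and (b). For every node and tile we now know either the constant sign or all values on the tile. Each threshold is then found by bisection in $O(\log N)$ steps. Altogether we have used

$$O\big(N^2r^{\omega+2}\log^2N+N^3r+N^3\log N\big)=O\big(N^{(14+2\omega)/5}\log^2N\big)$$

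operations, and the sum in (1.2) follows from the values $u_v(0,0)$. $\square$

With $\omega=2.373$ the exponent is $3.7492$, and we obtain

COROLLARY 1. *For every prior, all Bayes strategies can be determined from the moments in $O(N^{15/4})$ operations.*

**3. Bayes strategies against special priors.** We now describe an algorithm that is correct for every prior and whose cost depends on the shape of the set where $\gamma$ changes sign. Let $2^p$ be the least power of 2 that is at least $N$. We consider the cubes $Q=y+[0,r)^4$ obtained by repeatedly halving $[0,2^p)^4$, where $r$ now denotes the side of the cube.

The *entrances* of $Q$ are the points $x+e_k\notin Q$ with $x\in Q$. Its *exits* are the points $x\in Q$ with $x_k=y_k$ for some $k$. To treat $Q$ means to compute $\gamma$ at its exits from $\gamma$ at its entrances, as far as these points are states. The initial cube has no states among its entrances. Cubes containing no state are skipped, and cubes of side 1 are treated directly.

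Call $Q$ *pure* if $|x|\le N-2$ throughout $Q$ and $\operatorname{sgn}\gamma$ is constant on its entrances. By (1.1) and downward induction, $\gamma$ then has this sign throughout $Q$. If the sign is zero there is nothing to compute. If it is positive, then $\gamma(x)=\gamma(x+e_1)+\gamma(x+e_2)$ on $Q$.

For each fixed $(x_3,x_4)$ this is Pascal's rule $w(a,b)=w(a+1,b)+w(a,b+1)$ on a square $0\le a,b<r$. Counting lattice paths gives

$$w(0,b)=\sum_{b'=b}^{r-1}\binom{r-1+b'-b}{r-1}w(r,b')+\frac1{(r-1-b)!}\sum_{a=0}^{r-1}(a+r-1-b)!\,\frac{w(a,r)}{a!}.$$

Both sums are convolutions, a well-known fact. So all $w(0,b)$, and likewise all $w(a,0)$, cost $O(r\log r)$ operations. For the $2r-1$ squares with $x_3=y_3$ or $x_4=y_4$ we compute all entries directly. The negative case is symmetric. Thus a pure cube is treated in $O(r^3\log r)$ operations.

Any other cube is *split* into its 16 subcubes, which are treated in order of decreasing $|y|$. The entrances of each subcube are entrances of $Q$ or exits of earlier subcubes. Testing for purity and passing on the data cost $O(r^3)$.

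The exits of the initial cube include all points needed in (1.2). The sign of $\gamma$ at any state is found in $O(\log N)$ steps by descending the tree of cubes, so bisection gives the switching table in $O(N^3\log^2N)$ steps. If $n_r$ cubes of side $r$ are split, the total cost is therefore

$$O\Big(N^3\log^2N+\sum_{r=2,4,\dots,2^p}n_r\,r^3\log r\Big).\tag{3.1}$$

Only $O((N/r)^3)$ cubes of side $r$ meet the level $|x|=N-1$. It remains to count the cubes below this level for which $\operatorname{sgn}\gamma$ is not constant on the entrances. We call these *critical*.

We shall count along the direction $g=(1,-1,-1,1)$. For a fixed positive integer $k$, the cubes of side $r$ fall into $O((N/r)^3)$ maximal chains $Q,\ Q+krg,\ Q+2krg,\dots$. This is because the first cube of such a chain lies within distance $kr$ of the boundary of the initial cube.

THEOREM 2. *Suppose that*

$$Z(x)\,Z(x+e_1+e_3)\le Z(x+e_1)\,Z(x+e_3)\qquad\text{for all }x,\tag{3.2}$$

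*that is, $\alpha$ and $\beta$ are nonpositively correlated under every posterior distribution. Then the Bayes problem can be solved in $O(N^3\log^2N)$ operations, with an absolute implied constant.*

PROOF. By (3.1) it suffices to show that there are $O((N/r)^3)$ critical cubes of side $r$. If $\mu$ gives no mass to the open unit square, then $\gamma$ vanishes at all states with four positive coordinates. Every critical cube then touches a coordinate hyperplane, and we are done. So assume that $Z(x)>0$ for all $x$.

We first derive the form of the monotonicity and stay-on-a-winner results of [3], [10] and [13] that we need. Write $x\preceq x'$ if $x_1\le x_1'$, $x_2\ge x_2'$, $x_3\ge x_3'$ and $x_4\le x_4'$. Let $\hat\alpha(x)$ and $\hat\beta(x)$ be the posterior means. Adding $e_1,e_2,e_3,e_4$ to $x$ changes $\hat\alpha$ by

$$\frac{\operatorname{Var}\alpha}{\hat\alpha},\qquad-\frac{\operatorname{Var}\alpha}{1-\hat\alpha},\qquad\frac{\operatorname{Cov}(\alpha,\beta)}{\hat\beta},\qquad-\frac{\operatorname{Cov}(\alpha,\beta)}{1-\hat\beta}$$

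respectively, where all moments are those of the posterior at $x$. By (3.2), $\hat\alpha$ is nondecreasing for $\preceq$. In the same way $\hat\beta$ is nonincreasing.

For all $x$ define $D_1=\hat\alpha-\hat\beta$ and

$$\begin{aligned}D_{h+1}(x)={}&\hat\alpha(x)D_h^+(x+e_1)+(1-\hat\alpha(x))D_h^+(x+e_2)\\&-\hat\beta(x)D_h^-(x+e_3)-(1-\hat\beta(x))D_h^-(x+e_4).\end{aligned}\tag{3.3}$$

By (1.1), $\gamma(x)=Z(x)D_{N-|x|}(x)$.

Every $D_h$ is nondecreasing for $\preceq$. This is clear for $h=1$. If it holds for $h$, then $D_h^+(x+e_1)\ge D_h^+(x+e_2)$ and $D_h^-(x+e_3)\ge D_h^-(x+e_4)$. Hence (3.3) does not decrease when $\hat\alpha$ and the four values of $D_h$ increase and $\hat\beta$ decreases, which proves it for $h+1$. Writing $\sigma=\operatorname{sgn}\gamma$, we have for states $x,x'$

$$\sigma(x)\le\sigma(x')\qquad\text{if }x\preceq x',\ |x|=|x'|.\tag{3.4}$$

Let $|x|\le N-2$. If $\gamma(x+e_1)\le0$, then $\gamma(x+e_2)\le0$ by (3.4), and so $\gamma(x)\le0$ by (1.1). If $\gamma(x+e_1)<0$, then also $\gamma(x+e_3)<0$, and so $\gamma(x)<0$. Together with the symmetric argument this gives

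$$\sigma(x+e_3)\le\sigma(x)\le\sigma(x+e_1).\tag{3.5}$$

Now let $x,x'$ be states and put $d=|x'|-|x|$. Suppose that each of $x_1'-x_1$, $x_2-x_2'$, $x_3-x_3'$ and $x_4'-x_4$ is at least $|d|$. By (3.4) and (3.5),

$$\sigma(x)\le\sigma(x+de_1)\le\sigma(x')\quad\text{if }d\ge0,\qquad\sigma(x)\le\sigma(x'+|d|e_3)\le\sigma(x')\quad\text{if }d<0 .$$

This applies to states $x$ and $x'$ that are entrances of $Q$ and of $Q+5trg$ respectively, for any integer $t\ge1$. Indeed, $x'-x$ differs from $5trg$ by at most $r$ in each coordinate. So $|d|\le4r$, while the four differences are at least $4r$.

Since $\sigma$ can increase only twice, a chain with step $5rg$ contains at most two critical cubes. This gives the required count. $\square$

Condition (3.2) holds with equality for every prior under which $\alpha$ and $\beta$ are independent. It also holds for every prior on the graph of a decreasing function, and in particular for the two-point priors of [5]. Since the switching table has $\binom{N+2}{3}$ pairs of entries, we obtain

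COROLLARY 2. *For independent priors the number of operations needed to produce the switching table is of order $N^3$, up to a factor $\log^2N$.*

The next theorem allows positive dependence.

THEOREM 3. *If $\mu$ has a density with values in $[c,C]$ on the unit square, where $0<c\le C<\infty$, then the Bayes problem can be solved in $O(N^{7/2}\log^{1/2}N)$ operations. The implied constant depends only on $C/c$.*

PROOF. By its construction in [4], $\gamma(x)/Z(x)$ is the posterior expected loss in the remaining trials if $E_2$ is selected, minus that if $E_1$ is selected, when one continues optimally in both cases. The former is at least the expected loss in the present trial. The latter is at most the expected loss from using $E_1$ to the end. Hence

$$\gamma(x)\ge c\iint(\alpha-\beta)^+L_x\,d\alpha\,d\beta-NC\iint(\alpha-\beta)^-L_x\,d\alpha\,d\beta.\tag{3.6}$$

Put $m=x_1+x_2$, $n=x_3+x_4$ and $w=\min(m,n)+1\le N$. After normalization, $L_x$ is the density of two independent beta variables $X$ and $Y$, with means $a=(x_1+1)/(m+2)$ and $b=(x_3+1)/(n+2)$. The variable $X$ is distributed as the $(x_1+1)$st order statistic of $m+1$ uniform variables. Hoeffding's inequality [8] for the binomial distribution therefore gives $P(X\le a-t)\le e^{-2wt^2}$ for $t>0$. Similarly $P(Y\ge b+t)\le e^{-2wt^2}$.

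If $a-b\ge2(w^{-1}\log N)^{1/2}$, it follows that

$$E(X-Y)^-\le2N^{-2},\qquad E(X-Y)^+\ge a-b\ge2(N^{-1}\log N)^{1/2}.$$

By (3.6), $\gamma(x)>0$ as soon as $N$ exceeds a bound depending on $C/c$. The case where $b-a$ is this large is symmetric.

For real $x\ge0$ define

$$\psi(x)=\frac{(x_1+1)(x_4+1)-(x_2+1)(x_3+1)}{|x|+4}=\frac{(m+2)(n+2)}{m+n+4}\,(a-b),$$

and put $\lambda=4(N\log N)^{1/2}$. At a state we have $|\psi|\le2w|a-b|$. So $\gamma$ has the sign of $\psi$ wherever $|\psi|\ge\lambda$.

The partial derivatives of $\psi$ are at most 2 in absolute value. The corner $y$ of a critical cube of side $r$ must therefore satisfy $|\psi(y)|\le\lambda+8r$. Also $\psi(y+tg)=\psi(y)+t$, so a chain with step $rg$ contains $O(1+\lambda/r)$ critical cubes. Thus $n_r=O((N/r)^3(1+\lambda/r))$, and (3.1) is $O(N^3\lambda)$. $\square$

We remark that the savings in Theorems 1 to 3 do not come from hiding work in long numbers. Suppose that the moments are rational with a common denominator below $2^K$, and clear this denominator. Each array entry and each value of $\gamma$ is then an integer of $O(K+N)$ binary digits, being a signed sum of at most $4^N$ terminal values. The coefficients of the $H_P$ count lattice paths, and they and the partial sums in (2.6) obey the same bound.

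Other numbers occur only inside the convolutions and matrix products. With the usual recursive algorithms these lead from integers to integers through $O(\log N)$ layers of arithmetic. Working to $O(K+N\log N)$ binary places and rounding gives them exactly. In bit operations our bounds are thus multiplied by $K+N$ and logarithmic factors, and the direct evaluation of (1.1) is subject to the same factor $K+N$ in general.

**4. Admissible strategies.** Call a strategy *monotone* if, for all $|x|\le N-2$,

$$\delta(x+e_3)\le\delta(x+e_1),\qquad\delta(x+e_2)\le\delta(x+e_4),\tag{4.1}$$

and at least one side of each inequality is $0$ or $1$. By [4], Corollary 1, every admissible strategy has a monotone version. This includes the admissible symmetric minimax-risk strategy whose existence is proved in [4], Theorem 6.

A monotone strategy is specified by $O(N^3)$ numbers. For each $(s,f,j)$ one gives the least $i$ with $\delta(i,j,s-i,f-j)>0$, if there is one, and the value of $\delta$ there. We call this its *threshold form*. The recursion for the risk function in Section 4 of [4] visits every state, and this too can be avoided.

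THEOREM 4. *Given a monotone strategy $\Delta$ in threshold form, all coefficients of the polynomial $E(S\mid\alpha,\beta,\Delta)$, and hence the risk function of $\Delta$, can be computed in $O(N^{(14+2\omega)/5}\log^2N)$ operations.*

PROOF. Let $c(x)=(\alpha-\beta)L_x$ for $|x|=N-1$, and for $|x|\le N-2$ let

$$c(x)=\sum_{k=1,2}\delta(x+e_k)c(x+e_k)+\sum_{k=3,4}[1-\delta(x+e_k)]c(x+e_k).$$

Let $V(x)$ be $L_x$ times the expected total number of successes when $\Delta$ is followed from $x$ on, those already obtained included. Theorem 1 and formulas (2.3), (2.4) and (2.7) of [4] give

$$V(x)=\delta(x)c(x)+V(x+e_3)+V(x+e_4).$$

Since $V(x)=(x_1+x_3)L_x$ for $|x|=N$, iteration from $x=0$ yields

$$E(S\mid\alpha,\beta,\Delta)=N\beta+\sum_{s+f\le N-1}\binom{s+f}{s}\delta(0,0,s,f)\,c(0,0,s,f).\tag{4.2}$$

For a prior $\mu$, the integrals $\int c\,d\mu$ obey the scheme of Section 2, with (2.1) replaced by

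$$U(\delta_vu_v)+(1-\delta_v)u_v\qquad\text{and}\qquad W(\delta_vu_v)+(1-\delta_v)u_v .$$

Here $\delta_v(i,j)=\delta(i',j',s-i',f-j')$, with $i'=\min(i,s)$ and $j'=\min(j,f)$.

Now call $v$ mixed on $T$ if $\delta_v$ is not constant on $T^*$. By (4.1), $\delta_v$ has the monotonicity (2.2), so this can be read off at two corners. Along any path on which $i$ increases and $j$ decreases, $\delta_v$ takes at most one value other than $0$ and $1$. For otherwise monotonicity would give an instance of (4.1) with both sides strictly between $0$ and $1$. Hence $v$ is again mixed on at most two tiles of a chain, and (2.4) holds.

At an unmixed node the factors are $\delta U+1-\delta$ and $\delta W+1-\delta$ with a constant $\delta$, and these have degree at most one. The rest of the proof of Theorem 1 therefore applies. It computes the $\mu$-integral of (4.2) within the stated bound.

All branching in this computation depends on $\Delta$ alone, and the moments enter only through linear operations. We thus have a fixed program that evaluates a linear form in the $\mu_{kl}$. The coefficient of $\mu_{kl}$ in this form is the coefficient of $\alpha^k\beta^l$ in (4.2), because the moment vectors of priors span the whole space of inputs.

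By the theorem of Baur and Strassen [2], a program that evaluates a function in $M$ arithmetic operations can be run backwards to give all its first partial derivatives in $O(M)$ operations. Here these derivatives are the required coefficients. $\square$

The Bayes strategy that selects $E_1$ exactly when $\gamma>0$ is monotone, by (2.2). Theorems 1 and 4 therefore yield

COROLLARY 3. *For every prior, a Bayes strategy and its entire risk function can be computed from the moments in $O(N^{15/4})$ operations.*

The Bayes risk and the maximum of this risk function enclose the minimax risk, so these computations supply what is needed to examine a proposed least favorable prior. They do not by themselves produce one. We also do not know whether the exponents in Theorems 1, 3 and 4 can be lowered to 3.

REFERENCES

[1] Ahmad, Z., Browne, R., Chowdhury, R., Das, R., Huang, Y. and Zhu, Y. (2023). Fast American option pricing using nonlinear stencils. arXiv:2303.02317.

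[2] Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* **22** 317–330.

[3] Berry, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

[4] Fabius, J. and van Zwet, W. R. (1970). Some remarks on the two-armed bandit. *Ann. Math. Statist.* **41** 1906–1916.

[5] Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

[6] Fischer, M. J. and Stockmeyer, L. J. (1974). Fast on-line integer multiplication. *J. Comput. System Sci.* **9** 317–331.

[7] George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* **10** 345–363.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[9] Jacko, P. (2019). The finite-horizon two-armed bandit problem with binary responses: a multidisciplinary survey of the history, state of the art, and myths. arXiv:1906.10173.

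[10] Kolonko, M. and Benzing, H. (1985). On monotone optimal decision rules and the stay-on-a-winner rule for the two-armed bandit. *Metrika* **32** 395–407.

[11] Le Gall, F. (2014). Powers of tensors and fast matrix multiplication. *Proc. 39th Internat. Symp. Symbolic and Algebraic Computation* 296–303.

[12] OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

[13] Samaranayake, K. (1992). Stay-with-a-winner rule for dependent Bernoulli bandits. *Ann. Statist.* **20** 2111–2123.

[14] Zhu, Y., Izzo, Z. and Ying, L. (2022). Continuous-in-time limit for Bayesian bandits. arXiv:2210.07513.
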